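\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Pk}{\mathcal{P}_D^k}
\newcommand{\freeze}{\texttt{LP-Freeze}}
\newcommand{\newton}{\texttt{LP-Newton}}
\newcommand{\lp}{\texttt{LocalPoly}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{The Trade-off Between Simple and Cumulative Regret\\ in Zero-Order Optimization of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which pairs of cumulative regret $R$ and simple regret $S$ can be achieved together from $n$ noisy evaluations of a function of smoothness $\nu$, such as an element of a Mat\'ern Reproducing Kernel Hilbert Space (RKHS). In the worst case the two criteria are known to be compatible. We show that near a given objective the answer is decided by one number, the \L ojasiewicz exponent $p$ of its maximum. If $2\le p<\nu$, the Pareto frontier is $S^{p-1}R\asymp n^{1-p/2}$ for $\sqrt n\le R\le n^{1-p/(2\nu)}$. This holds in every dimension, with no logarithmic factors and no condition on the shape of the level sets, and one algorithm traces the whole curve without knowing $p$. If $p\ge\nu$, the two optimal exponents are attained together. At a non-degenerate interior maximum we find the frontier with its constants: $R=(1+o(1))\big(nS+\sigma^2D^2/(4S)\big)$, where $\sigma^2$ is the noise variance and $D$ the dimension. This law depends on neither the function nor the kernel. The main tool is a Schwarz-type inequality for polynomials on near-optimal sets, proved by resolution of singularities.
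\end{abstract}

\section{Introduction}
An algorithm queries an unknown function $f:\X=[0,1]^D\to\mathbb R$ at adaptively chosen points $x_1,\dots,x_n$, observes $y_t=f(x_t)+\eta_t$, and recommends a point $z_n$. Fix a maximizer $x^*$ and write $\Delta(x)=f(x^*)-f(x)$ for the \emph{gap}. The cumulative regret $\Rn=\sum_t\Delta(x_t)$ is the cost of the experiment, and the simple regret $\Sn=\Delta(z_n)$ is the error of its conclusion. We ask how much of the first must be paid for a given value of the second.

The question comes from Shekhar and Javidi \cite{SJ20}, who brought local polynomial (LP) estimators into RKHS optimization. With polynomials of positive degree, their algorithm samples large cells heavily. In a range of smoothness parameters this gave them near-optimal simple regret but a weaker bound on cumulative regret, and they described the effect as a trade-off. Later work showed that no trade-off exists in the worst case: $\Sn$ and $\Rn/n$ can both have the minimax order $n^{-\nu/(2\nu+D)}$, up to logarithms \cite{LWS,SVZ}. We show that a trade-off does exist at a large class of objectives, including all those with a non-degenerate interior maximum when $\nu>2$, and we compute it. Section~\ref{sec:overview} summarizes the results and Section~\ref{sec:related} discusses earlier work.

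\medskip\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and $\X_\epsilon=\{x\in\X:\Delta(x)\le\epsilon\}$. For $\nu=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, the norm $\|f\|_\nu$ is the sum of the uniform norms of the derivatives of order at most $k$ and the $\alpha$-H\"older constants of those of order $k$. The degree-$k$ Taylor polynomial at $x$ thus approximates $f(y)$ within $\|f\|_\nu|y-x|^\nu$. The space $\Pk$ of polynomials of degree at most $k$ has dimension $q$. The RKHS of a kernel $K$ is $\mathcal H_K$, with norm $\|\cdot\|_K$, and $K_\nu$ is the Mat\'ern kernel. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. They may depend on $f$, $D$ and the parameters in Assumption~\ref{as:main}, but never on $n$.

\subsection{Overview of Results}\label{sec:overview}
\begin{assumption}\label{as:main}
\textbf{(A1)} $\nu>1$ and $\|f\|_\nu+b\le L$ for some $b>0$, with $\nu$ and $L$ known.
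\textbf{(A2)} $K$ is stationary, with a spectral density bounded away from zero on compact sets.
\textbf{(A3)} The $\eta_t$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$ known.
\end{assumption}

\begin{remark}
The upper bounds use only (A1) and sub-Gaussian noise. Condition (A2) holds for the Mat\'ern, squared exponential (SE) and rational quadratic (RQ) kernels. It lets us prove the lower bounds with perturbations from the RKHS.
\end{remark}

\begin{definition}
If $x^*$ is the only maximizer, the \emph{\L ojasiewicz exponent} of $f$ is
\[
p=\limsup_{x\to x^*,\ x\in\X}\frac{\log\Delta(x)}{\log|x-x^*|}.
\]
If there are several maximizers, $p=\infty$.
\end{definition}

A non-degenerate interior maximum has $p=2$. If some partial derivative of $f$ vanishes at $x^*$, Taylor's theorem gives $p\ge\min(\nu,2)$. So $p<\min(\nu,2)$ occurs only when the unique maximizer is a vertex of $\X$ at which no partial derivative vanishes. Small perturbations do not move such a maximizer, so there is nothing to learn locally, and we exclude this case. Every other $f$ satisfies $2\le p<\nu$ or $p\ge\nu$.

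An algorithm that always plays $x^*$ has no regret at $f$. As in \cite{WBS}, we therefore measure performance over neighborhoods of $f$:
\[
\U(s)=\Big\{f+g:\ \|g\|_K\le b,\ \ \|g\|_\nu\le b,\ \ |g(x)-g(x^*)|\le\tfrac12\Delta(x)+s\ \text{ for all }x\Big\}.
\]
On $\U(s)$, recommending $x^*$ without any data has simple regret at most $s$. The set $\U(\infty)$ is a fixed ball around $f$. Our lower bounds hold for algorithms that know $f$, while our algorithms do not know it. The contributions are as follows.

\begin{itemize}
\item For $2\le p<\nu$, the frontier is $S^{p-1}R\asymp n^{1-p/2}$ (Theorem~\ref{th:main}). For the Mat\'ern kernel we locate both of its endpoints.
\item At a non-degenerate interior maximum, the frontier is asymptotically $R=nS+\sigma^2D^2/(4S)$. In particular the optimal cumulative regret is $(1+o(1))\sigma D\sqrt n$ (Theorem~\ref{th:exact}).
\item For $p\ge\nu$, the optimal exponents of $\Sn$ and $\Rn/n$ coincide and are attained together (Theorem~\ref{th:none}). So in the Mat\'ern class the exponents trade off exactly when $p<\nu$.
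\item The upper bound in Theorem~\ref{th:main} rests on a geometric fact (Proposition~\ref{pr:schwarz}): a polynomial in $\Pk$ that is bounded by $1$ on $\X_w$ varies by $O((\epsilon/w)^{1/p})$ on $\X_\epsilon$, whatever the shape of these sets.
\end{itemize}

\subsection{Related Work}\label{sec:related}
Worst-case rates for kernel and H\"older classes are well understood \cite{SBC,LWS,SVZ,LJ,MS}. Instance-dependent results treat one criterion at a time. Wang, Balakrishnan and Singh \cite{WBS} obtain local minimax rates for $\Sn$ under regularity conditions on the level sets; their upper bound never falls below $n^{-1/2}$. Shekhar and Javidi \cite{SJ22} give instance-dependent bounds on $\Rn$. Theorem~\ref{th:none} is close to these works and to the zooming analysis of \cite{KSU}, and we include it to complete the classification.

For $p=2$, the orders at the two ends of the frontier are classical in the strongly concave setting. The simple regret $n^{-(1-1/\nu)}$ goes back to \cite{Fabian,Chen,PT}. Shamir \cite{Shamir} proved a lower bound of order $D\sqrt n$ on $\Rn$, and separated the two criteria for quadratics. Astete-Morales et al.\ \cite{ACLT} obtain different pairs of rates by tuning a Newton-type method. The idea that regret limits information appears in \cite{Shamir} and in dynamic pricing \cite{BR,KZ}, and the inequality $RS\gtrsim1$ for quadratics is implicit there. Our lower bounds build on this idea. With noisy gradients of a convex function, the role of the growth exponent $p$ is known from \cite{RS}. We know of no earlier result that gives the constants in Theorem~\ref{th:exact}, or the frontier at degenerate maxima.

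For finitely many arms, trade-offs between regret and identification are studied in \cite{BMS,ZCT}. Ma, Cai and Wei \cite{MCW}, extending \cite{SW}, trade regret against the length of a confidence interval for a prescribed linear functional, in finite, linear and H\"older ($\nu\le1$) bandits. In our problem the functionals that matter depend on the unknown function.

\section{\freeze{} Algorithm}\label{sec:algo}
The algorithm eliminates suboptimal points at finer and finer scales, and deliberately stops early. It then spends the remaining budget on one polynomial fit over the surviving set.

\medskip\noindent\textbf{Inputs.} The inputs are $n,\nu,L,\sigma$ and a regret allowance per round $\lambda\ge0$. For $j\ge0$ put
\[
e_j=L(\sqrt D\,2^{-j})^\nu,\qquad w_j=(2q+1)e_j,\qquad \delta_j=(1+nw_j^2)^{-1}.
\]

\noindent\textbf{Steps of the Algorithm.} Start with $A_0=\X$. For $j=1,2,\dots$ do the following.
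\begin{enumerate}
\item List the closed dyadic cells $E$ of side $2^{-j}$ that meet $A_{j-1}$. Let $N_j$ be their number, and set $m_j=\lceil2\sigma^2e_j^{-2}\log(2qN_j/\delta_j)\rceil$.
\item Leave the loop, with $J=j-1$, if either of two rules applies.

\emph{Freezing rule:} $w_{j-1}\le\lambda$ and $\diam A_{j-1}\le n^{-1/(2\nu)}$.

\emph{Budget rule:} $q\sum_{i\le j}N_im_i>n/2$.
\item Otherwise execute \emph{phase} $j$. For each listed cell, obtain $\hat f_E$ by running \lp{} (Definition~\ref{def:lp}) on $A_{j-1}\cap E$ with $m_j$ queries per node. With $M_j=\max_E\max_{A_{j-1}\cap E}\hat f_E$, set
\[
A_j=\bigcup_E\{x\in A_{j-1}\cap E:\ \hat f_E(x)\ge M_j-3w_j\}.
\]
\end{enumerate}
After the loop, run \lp{} on the whole of $A_J$, dividing all remaining queries as evenly as possible among the nodes. Recommend a maximizer of the fitted polynomial over $A_J$.

\subsection{Local Polynomial Estimators}
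The sets $A_j$ can be thin, curved or disconnected, and queries outside them are expensive. We therefore interpolate at Fekete points, which form a barycentric spanner in the sense of \cite{AK}. Ties are broken by a fixed measurable rule.

\begin{definition}[\lp]\label{def:lp}
Given a non-empty compact set $A$, take $P_1,\dots,P_{q'}\in\Pk$ whose restrictions form a basis of $\Pk|_A$. Choose nodes $\xi_1,\dots,\xi_{q'}\in A$ that maximize $|\det(P_i(\xi_l))|$, and let $\ell_1,\dots,\ell_{q'}$ be the Lagrange polynomials in the span of the $P_i$. Query the nodes and return $\hat f=\sum_i\bar y_i\ell_i$, where $\bar y_i$ is the mean response at $\xi_i$.
\end{definition}

\begin{lemma}\label{le:lp}
Let $\zeta=\max_i|\bar y_i-f(\xi_i)|$. For every $P\in\Pk$, $\ \sup_A|\hat f-P|\le q\,(\sup_A|f-P|+\zeta)$.
\end{lemma}
\begin{proof}
Cramer's rule and the choice of nodes give $|\ell_i|\le1$ on $A$. On $A$ we also have $\hat f-P=\sum_i(\bar y_i-P(\xi_i))\ell_i$.
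\end{proof}

\subsection{\newton{} Algorithm}
To obtain sharp constants at a non-degenerate maximum, we shape the final design by the Hessian. Given a target simple regret $S$, put
\[
\Gamma=\frac{\sigma^2D^2}{4S},\qquad l=\log n,\qquad \rho^2=\frac{l^3\Gamma}{n},\qquad \rho_1=l^2\rho.
\]
\begin{enumerate}
\item Execute the phases above, with $\delta_j=n^{-3}$, until $w_j\le\rho^2$. Let $B$ be a closed ball of radius $\rho_1$ centered at a surviving point.
\item Run \lp{} on $B$ with $\lceil n/l^8\rceil$ queries per node. Let $x_0$ maximize the fit $\hat f$ over $B$, and put $\hat H=-\nabla^2\hat f(x_0)$.
\item Let $v_1,\dots,v_D$ be the columns of $\rho\hat H^{-1/2}$. Query each point $x_0\pm v_i$ exactly $m=\lceil\Gamma/(D\rho^2)\rceil$ times, obtaining means $\bar y_i^\pm$, and set
\[
\gamma_i=\frac{(\bar y_i^+-\hat f(x_0+v_i))-(\bar y_i^--\hat f(x_0-v_i))}{2\rho}.
\]
\item Play $z_n=x_0+\hat H^{-1/2}\gamma$ in all remaining rounds, and recommend it.
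\end{enumerate}
If a step cannot be carried out within $\X$ or within the budget, or if $\hat H$ is not positive definite, the algorithm continues arbitrarily.

\section{Regret Analysis}
In a supremum over $\U(s)$, the regrets and the expectation refer to the perturbed function.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{as:main} holds and $2\le p<\nu$. Define
\[
s_n(R)=\Big(\frac{n^{1-p/2}}{R}\Big)^{1/(p-1)},\qquad \bar R_n=n^{1-p/(2\nu)}.
\]
The following hold for all large $n$, all $R\ge\sqrt n$ and all $0\le s\le n^{-1/2}$, with constants independent of $R$ and $s$.
\begin{enumerate}
\item[(a)] Let $R'=\min(R,\bar R_n)$ and $s^*=s_n(R')$. Then \freeze{} with $\lambda=R/n$ satisfies
\[
\sup_{\U(s)}\E\Rn\le CR',\qquad \sup_{\U(s)}\E\Sn\le Cs^*\max\{1,(s/s^*)^{1/p}\}.
\]
\item[(b)] Every algorithm with $\E\Rn\le R$ at $f$ has $\sup_{\U(s)}\E\Sn\ge c\min\{s,s_n(R)\}$.
\item[(c)] Every algorithm has $\sup_{\U(n^{-1/2})}\E\Rn\ge c\sqrt n$. If $K=K_\nu$, every algorithm also has $\sup_{\U(\bar s)}\E\Sn\ge c\bar s$, where $\bar s=s_n(\bar R_n)=n^{-\frac{p(\nu-1)}{2\nu(p-1)}}$.
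\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
For $R\le\bar R_n$, parts (a) and (b) match at $s=s_n(R)$. They also show that this rate does not come from the choice of neighborhood. For $s\le s_n(R)$, no algorithm improves on the trivial bound $s$ by more than a constant factor. For $s\gg s_n(R)$, \freeze{} achieves $o(s)$.
\end{remark}

Part (a) depends on the following property of near-optimal sets.

\begin{proposition}\label{pr:schwarz}
Suppose $\|f\|_\nu<\infty$ and $p<\nu$. There are $c,C,\epsilon_0>0$ such that:
\begin{enumerate}
\item[(a)] $\Delta(x)\ge c|x-x^*|^p$ on $\X$, and for each $\epsilon\le\epsilon_0$ some $y\in\X_\epsilon$ has $|y-x^*|\ge c\epsilon^{1/p}$;
\item[(b)] for all $0<w\le\epsilon_0$, $P\in\Pk$ and $x\in\X_w$,
\[
|P(x)-P(x^*)|\le C\Big(\frac{\Delta(x)}{w}\Big)^{1/p}\sup_{\X_w}|P|.
\]
\end{enumerate}
\end{proposition}
\begin{proof}[Proof outline]
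Since $p<\nu$, the gap is comparable to its Taylor polynomial, and (a) is the classical fact that its \L ojasiewicz exponent is attained. After resolution of singularities, both $\Delta$ and $|x-x^*|$ are comparable to monomials, and $\X_w$ is comparable to a union of boxes. On each box the pullback of $P$ can be bounded term by term. The details are in Appendix~\ref{app:schwarz}.
\end{proof}

\begin{remark}
In coordinates centered at $x^*$, take $\Delta=(x_2-x_1^2)^2+x_1^6$, so that $p=6$. Then $\X_w$ is a curved strip of length about $w^{1/6}$. Its longest segment has length about $w^{1/4}$, and its largest cube has side about $w^{1/2}$. Markov's inequality on inscribed cubes or segments therefore does not give (b). This is why the design must follow the surviving set.
\end{remark}

\begin{theorem}\label{th:exact}
Suppose Assumption~\ref{as:main} holds with $\nu>2$. Let the maximizer be unique and interior, let $H=-\nabla^2f(x^*)$ be positive definite, and let $b$ be small enough. Let $S=S(n)$ satisfy
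\[
\big(\log^7n/n\big)^{1-1/\nu}\le S\le\frac{\sigma D}{2\sqrt n},\qquad\text{and put}\qquad R(S)=nS+\frac{\sigma^2D^2}{4S}.
\]
With all suprema taken over the fixed ball $\U(\infty)$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] \newton{} has $\sup\E\Sn\le(1+o(1))S$ and $\sup\E\Rn\le(1+o(1))R(S)$.
\item[(b)] Any algorithms with $\sup\E\Sn\le(1+o(1))S$ have $\sup\E\Rn\ge(1-o(1))R(S)$.
\item[(c)] The minimax value of $\sup\E\Rn$ is $(1+o(1))\,\sigma D\sqrt n$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:exact}. When $S\ll n^{-1/2}$, the frontier reads $RS\sim\sigma^2D^2/4$.

For the remaining case, let $N(\epsilon)$ be the number of balls of radius $\epsilon^{1/\nu}$ needed to cover $\X_\epsilon$. Put $d=\limsup_{\epsilon\to0}\log N(\epsilon)/\log(1/\epsilon)\in[0,D/\nu]$ and $r_n=n^{-1/(2+d)}$.

\begin{theorem}\label{th:none}
Suppose Assumption~\ref{as:main} holds, and fix $\delta>0$.
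\begin{enumerate}
\item[(a)] For all large $n$, \freeze{} with $\lambda\le n^{-1/2}$ has $\E\Sn\le r_nn^\delta$ and $\E\Rn/n\le r_nn^\delta$ on $\U(r_n)$.
\item[(b)] If $p\ge\nu$ and $K=K_\nu$, then for infinitely many $n$ every algorithm has $\sup_{\U(r_n)}\E\Sn\ge r_nn^{-\delta}$ and $\sup_{\U(r_n)}\E\Rn/n\ge r_nn^{-\delta}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:none}.

\subsection{Regret bounds for specific kernels}
\textbf{Mat\'ern kernels.} For non-integer $\nu$, the Sobolev embedding used in \cite{SJ20} gives $\|f\|_\nu\lesssim\|f\|_{K_\nu}$. For non-integer $\nu>1$, Theorems~\ref{th:main} and~\ref{th:none} therefore cover every $f\in\mathcal H_{K_\nu}$ outside the vertex case. For integer $\nu$, (A1) is an additional assumption. If $f$ lies in the interior of an RKHS ball and $b$ is small, all the hard instances lie in that ball.

\medskip\noindent\textbf{SE and RQ kernels.} The spectral measures of these kernels have an exponential moment. So every $f\in\mathcal H_K$ is real analytic, and $\|f\|_\nu\lesssim\|f\|_K$ for every $\nu$. If the maximizer is unique, \L ojasiewicz's inequality gives $p<\infty$. For any $\delta\in(0,1/2)$, Theorem~\ref{th:main} with $\nu>p/(2\delta)$ then gives the frontier for $\sqrt n\le R\le n^{1-\delta}$.

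If there is a second maximizer $y$, take a smooth $\varphi\in\mathcal H_K$ with $\varphi(x^*)=0$ and $\varphi(y)=1$. Lemma~\ref{le:two} with $g=c\varphi/\sqrt n$ bounds both $\Sn$ and $\Rn/n$ below by order $n^{-1/2}$ over $\U(n^{-1/2})$. Theorem~\ref{th:none}(a) with $\nu$ large attains $n^{-1/2+\delta}$ for both. So the exponents trade off exactly when the maximizer is unique.

\subsection{Summary of Improvements}
For $K=K_\nu$, the orders of the optimal regrets are as follows. The last row is in the sense of Theorem~\ref{th:none}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
Maximum & Best $R$ & Best $S$ & Frontier\\\hline
non-degenerate interior, $\nu>2$ & $\sigma D\sqrt n$ & $n^{-(1-1/\nu)}$ & $R\sim nS+\sigma^2D^2/(4S)$\\
$2\le p<\nu$ & $\sqrt n$ & $n^{-\frac{p(\nu-1)}{2\nu(p-1)}}$ & $S^{p-1}R\asymp n^{1-p/2}$\\
$p\ge\nu$ & $n^{\frac{1+d}{2+d}}$ & $n^{-\frac1{2+d}}$ & a single point\\\hline
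\end{tabular}
\end{center}
When $2\le p<\nu$, every algorithm with $\tilde O(\sqrt n)$ cumulative regret at $f$ has polynomially suboptimal simple regret near $f$, whatever its recommendation rule. For the Mat\'ern-$5/2$ kernel and a non-degenerate maximum, it is limited to about $n^{-1/2}$. The optimum is $n^{-3/5}$, and its price is a cumulative regret of order $n^{3/5}$.

\section{Conclusion and Future Work}
Simple and cumulative regret conflict when the smoothness of the objective exceeds the flatness of its maximum, and the shape of the frontier then depends only on that flatness. Three questions remain open here: \textbf{(1)} the sharp constant at the simple-regret end of the frontier, which Theorem~\ref{th:exact} approaches only within a logarithmic factor; \textbf{(2)} explicit constants in Proposition~\ref{pr:schwarz}, which would make Theorem~\ref{th:main} uniform over families of degenerate maxima; and \textbf{(3)} the frontier when $\nu$ and $L$ are unknown.

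\appendix
\section{Preliminaries}
Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ for $|v|\le1/2$ and is supported in $|v|<1$.

\medskip\noindent\textbf{Band-limited perturbations.} Let $\mathcal G$ consist of the restrictions to $\X$ of real Schwartz functions with compactly supported Fourier transform. By (A2), $\mathcal G\subset\mathcal H_K\cap C^\infty(\X)$. The space $\mathcal G$ is dense in $C^1(\X)$: approximate by a polynomial, multiply by a cutoff equal to $1$ near $\X$, and truncate the Fourier transform smoothly. A dense subspace remains dense under finitely many continuous linear constraints. So the approximant can be given the same value and gradient at $x^*$ as the target.

\medskip\noindent\textbf{Localized perturbations.} Let $K=K_\nu$, whose spectral density is comparable to $(1+|\omega|^2)^{-\nu-D/2}$. For $\varphi\in C_c^\infty$, a change of variables shows that both norms of $h^\nu\varphi((\cdot-y)/h)$ are bounded uniformly in $y$ and in $h\in(0,1]$. Hence for each $y\in\X$ and $h\in(0,1]$ there is a function $g_{y,h}$, with both norms at most $b$, such that
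\begin{equation}\label{eq:bump}
|g_{y,h}(x)|\le Ch^{\nu-1}\min\{h,|x-x^*|\},\qquad g_{y,h}(y)\ge ch^{\nu-1}\min\{h,|y-x^*|\}.
\end{equation}
Indeed, if $|y-x^*|\le h/2$, take $ch^{\nu-1}\langle e,x-x^*\rangle\chi((x-x^*)/h)$, where $e$ is the unit vector from $x^*$ to $y$. Otherwise take $ch^\nu\chi(4(x-y)/h)$.

\begin{lemma}\label{le:two}
Let $g$ be continuous with $g(x^*)=0$ and $g(y)\ge3\epsilon$ for some $y\in\X_\epsilon$. If an algorithm has $\E_f\sum_tg(x_t)^2\le\sigma^2/4$, then $\E\Sn\ge\epsilon/4$ at $f+g$ or at $f-g$.
\end{lemma}
\begin{proof}
For any $z$, the gaps of $z$ under $f+g$ and $f-g$ sum to at least $(f+g)(y)+f(x^*)-2f(z)\ge2\epsilon$. So for one of the signs, the gap of $z_n$ is at least $\epsilon$ with $\mathbb P_f$-probability at least $1/2$. By the chain rule, $\mathrm{KL}(\mathbb P_f,\mathbb P_{f\pm g})=\E_f\sum_tg(x_t)^2/(2\sigma^2)\le1/8$. By Pinsker's inequality the total variation distance is at most $1/4$.
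\end{proof}

Recommending a uniformly chosen query makes $\E\Sn=\E\Rn/n$ at every function. We use this to transfer lower bounds from $\Sn$ to $\Rn$.

\section{Proof of Proposition~\ref{pr:schwarz}}\label{app:schwarz}
We first need an estimate on boxes that is uniform in their aspect ratios. Its use of finite generation follows the Bautin-ideal method of \cite{FY}. Inequalities between multi-indices are componentwise, and $|m|=\sum_i m_i$.

\begin{lemma}\label{le:box}
Let $V$ be a finite-dimensional space of real power series that converge near $0\in\mathbb R^D$. There are $\rho_0,C>0$ such that, for all $Q=\sum_mQ_mu^m\in V$ and $r\in(0,\rho_0]^D$,
\[
\sum_m|Q_m|r^m\le C\sup_{u\in\prod_i[0,r_i]}|Q(u)|.
\]
\end{lemma}
\begin{proof}
Let $c_m\in V^*$ be the functional $Q\mapsto Q_m$, and fix a norm on $V^*$. Cauchy's estimates give $\|c_m\|\le CM^{|m|}$ for some $M\ge1$.

The elements $u^m\otimes c_m$ generate a submodule of the Noetherian module $\mathbb R[u]\otimes V^*$. So for some $N$, those with $|m|\le N$ already generate it. Comparing coefficients of $u^m$ shows that each $c_m$ is a linear combination of the $c_{m'}$ with $m'\le m$ and $|m'|\le N$. Only finitely many such spanning families occur, so the coefficients can be chosen bounded by $C\|c_m\|$.

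Put $h=\sum_{|m|\le N}|Q_m|r^m$. For $|m|>N$ and $\rho_0\le1$ it follows that
\[
|Q_m|r^m\le CM^{|m|}\sum_{m'\le m,\ |m'|\le N}|Q_{m'}|r^{m'}r^{m-m'}\le CM^{|m|}\rho_0^{|m|-N}h.
\]
If $\rho_0\le1/(2M)$, these terms sum to at most $C_1\rho_0h$, with $C_1$ independent of $\rho_0$. Now rescale the box to $[0,1]^D$ and use the equivalence of norms on polynomials of degree at most $N$. This gives $h\le C_2(\sup|Q|+C_1\rho_0h)$. Choose $\rho_0$ with $C_1C_2\rho_0\le1/2$.
\end{proof}

We use Hironaka's theorem \cite{Hironaka} in the form stated by Atiyah \cite{Atiyah}. A \emph{unit} is a non-vanishing analytic function.
\begin{quote}
Let $F\not\equiv0$ be real analytic near $0\in\mathbb R^D$. There are an open neighborhood $W$ of $0$, a $D$-dimensional real analytic manifold $\widetilde W$, and a proper analytic map $\pi:\widetilde W\to W$ that is an isomorphism over $\{F\ne0\}$, with the following property. Each point of $\widetilde W$ is the center of a coordinate system $u$ in which $F\circ\pi$ is a unit times a monomial.
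\end{quote}
The image of $\pi$ is closed and dense in $W$, so $\pi$ is onto.

\medskip\noindent\emph{Step 1: monomial charts.} Translate so that $x^*=0$, and let $T$ be the degree-$k$ Taylor polynomial of $\Delta$ at $0$. Since $p<\nu$, we have $|\Delta-T|\lesssim|x|^\nu=o(\Delta)$ as $x\to0$ in $\X$. Choose a ball $B_0$ about $0$ such that $T/2\le\Delta\le2T$ on $\X\cap B_0$, and such that $\X\cap B_0$ is cut out of $B_0$ by conditions of the form $x_i\ge0$ or $x_i\le0$.

Apply the theorem to $F=T(x)\,|x|^2\,x_1\cdots x_D$. Analytic germs have unique factorization, so each factor of $F$ also pulls back to a unit times a monomial. Near each point of $\pi^{-1}(0)$ we can therefore write, up to units,
\[
T\circ\pi=u^\mu,\qquad |\pi|^2=u^{2\beta},\qquad \pi_i=u^{\gamma^{(i)}}.
\]
The middle exponent is even because $|\pi|^2\ge0$. From $|\pi_i|\le|\pi|$ we get $\gamma^{(i)}\ge\beta$. Hence every element of $V=\{P\circ\pi-P(0):P\in\Pk\}$ contains only monomials $u^m$ with $m\ge\beta$.

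Shrink each chart to a box $[-\rho,\rho]^D$, with $\rho\le1$, so that three conditions hold: the units are bounded away from $0$ and $\infty$; the image lies in $B_0$; and Lemma~\ref{le:box} applies to $V$ in every orthant. Since $\pi$ is proper, the interiors of finitely many such boxes cover the preimage of a neighborhood of $0$.

Call a closed orthant of one of these boxes \emph{admissible} if $\pi$ maps it into $\X$. Each $\pi_i$ has a constant strict sign on an open orthant. So an orthant is admissible as soon as one of its interior points is mapped into $\X$. By perturbing preimages of interior points of $\X$, we see that the images of the admissible orthants are dense in a neighborhood of $0$ in $\X$. Their union is compact, so it contains such a neighborhood. After reflecting coordinates, an admissible orthant is $[0,\rho]^D$, and on it
\begin{equation}\label{eq:mono}
\Delta(\pi(u))\asymp u^\mu,\qquad |\pi(u)|\asymp u^\beta.
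\end{equation}

\noindent\emph{Step 2: part (a).} The gap vanishes exactly at $0$. By \eqref{eq:mono}, this implies that $\mu\neq0$, and that $\beta_i>0$ whenever $\mu_i>0$. Let $p_0$ be the largest ratio $\mu_i/\beta_i$ over all admissible orthants and all $i$ with $\mu_i>0$. Then $\mu\le p_0\beta$, so $\Delta(x)\gtrsim|x|^{p_0}$ near $0$, and by compactness on all of $\X$.

Take an orthant and an index $i$ attaining $p_0$, and let $u_i\to0$ with the other coordinates equal to $\rho$. This gives a continuous curve in $\X$ that tends to $0$ and along which $\Delta\asymp|x|^{p_0}$. Hence $p_0=p$, and (a) follows.

\medskip\noindent\emph{Step 3: part (b).} Choose $c_1>0$ so that $u^\mu\le c_1w$ implies $\Delta(\pi(u))\le w$ on every admissible orthant. Take $\epsilon_0$ so small that $\X_{\epsilon_0}$ is covered by their images and $c_1\epsilon_0\le\rho^{|\mu|}$ in each of them.

Let $x=\pi(u)\in\X_w$. If $u^\mu\ge c_1w$, then $\Delta(x)\gtrsim w$, and the claim follows from $|P(x)-P(0)|\le2\sup_{\X_w}|P|$. Otherwise choose $r$ on the segment from $u$ to $(\rho,\dots,\rho)$ with $r^\mu=c_1w$. Then $r_i>0$ and $u_i\le r_i$ for all $i$, and $\pi$ maps $\prod_i[0,r_i]$ into $\X_w$. Write $u/r$ for the componentwise ratio. For $Q=P\circ\pi-P(0)$,
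\[
|Q(u)|\le\sum_{m\ge\beta}|Q_m|r^m(u/r)^m\le(u/r)^\beta\sum_m|Q_m|r^m\le C\Big(\frac{u^\mu}{r^\mu}\Big)^{1/p}\sup_{\X_w}|P|.
\]
The last step uses $\beta\ge\mu/p$ and Lemma~\ref{le:box}. Finally $u^\mu/r^\mu\asymp\Delta(x)/w$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\subsection{Concentration and elimination}
Suppose the algorithm runs on $f'=f+g\in\U(s)$, with gap $\Delta'$. The definition of $\U(s)$ gives $\Delta'(x^*)\le s$, and therefore
\begin{equation}\label{eq:gaps}
\tfrac12\Delta-s\le\Delta'\le\tfrac32\Delta+2s.
\end{equation}
Say that phase $j$ \emph{fails} if the mean noise at one of its nodes exceeds $e_j$ in absolute value. Given the past, this has probability at most $2qN_j\exp(-m_je_j^2/(2\sigma^2))\le\delta_j$. The dependence of $\delta_j$ on the scale, which removes logarithmic factors, is in the spirit of MOSS \cite{AB}.

\begin{lemma}\label{le:sandwich}
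If phases $1,\dots,j$ are executed without failure, then $\{\Delta'\le w_j\}\subset A_j\subset\{\Delta'\le5w_j\}$.
\end{lemma}
\begin{proof}
For $j=0$ this holds because $\Delta'\le2L\le w_0$. For $j\ge1$, Lemma~\ref{le:lp} and Taylor's theorem give $|\hat f_E-f'|\le w_j$ on $A_{j-1}\cap E$. By induction $A_{j-1}$ contains $\{\Delta'\le w_j\}$, so $|M_j-\max f'|\le w_j$. Both inclusions now follow from the definition of $A_j$.
\end{proof}

The sets $A_j$ are nested. If the first failure occurs in phase $j$, all later queries and the recommendation therefore have gap at most $5w_{j-1}$. For $t>0$, first failures in phases with $w_j\ge t$ thus contribute at most
\begin{equation}\label{eq:fail}
\sum_{j:\,w_j\ge t}5w_{j-1}\delta_j\le\frac{C}{nt}
\end{equation}
to $\E\Sn$. The queries after such failures contribute at most $C/t$ to $\E\Rn$.

\subsection{Proof of part (a)}
Put $\bar\lambda=R'/n=\min\{\lambda,n^{-p/(2\nu)}\}\ge n^{-1/2}$. Then $s^*=(n^{-p/2}/\bar\lambda)^{1/(p-1)}$. Since $p\ge2$, we have $s^*\ge1/(n\bar\lambda)$.

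\medskip\noindent\emph{Cost of the phases.} An executed phase has $m_j\le n/2$, so $w_j\gtrsim n^{-1/2}\ge s$. If phases $1,\dots,j$ are executed without failure, then Lemma~\ref{le:sandwich}, \eqref{eq:gaps} and Proposition~\ref{pr:schwarz}(a) give
\begin{equation}\label{eq:diam}
A_j\subset\X_{Cw_j},\qquad \diam A_j\le Cw_j^{1/p}.
\end{equation}
Since $p<\nu$, we have $w_j^{1/p}\lesssim2^{-j}$. Hence $N_{j+1}\le C$ and $qN_{j+1}m_{j+1}\lesssim w_{j+1}^{-2}\log(2+nw_{j+1}^2)$. As the $w_i$ are geometric,
\begin{equation}\label{eq:geo}
\sum_{i\le j}w_i^{-a}\log(2+nw_i^2)\lesssim w_j^{-a}\log(2+nw_j^2)\qquad(a=1,2).
\end{equation}

\noindent\emph{The final scale.} By \eqref{eq:diam}, in the absence of failures the freezing rule applies once $w_{j-1}\le c\bar\lambda$. So every phase that starts before any failure has $w_j\gtrsim\bar\lambda$.

Conversely, consider a run without failures. If the budget rule ends the loop, \eqref{eq:geo} gives $nw_J^2\lesssim\log(2+nw_J^2)$, so $w_J\lesssim n^{-1/2}\le\bar\lambda$. If the freezing rule ends it, then $w_J\le\lambda$. In that case either $w_J<4s\le4\bar\lambda$, or \eqref{eq:gaps} gives $A_J\supset\X_{w_J/3}$. In the latter case, Proposition~\ref{pr:schwarz}(a) and $\diam A_J\le n^{-1/(2\nu)}$ give $w_J\lesssim n^{-p/(2\nu)}$ for large $n$. Thus $w_J\asymp\bar\lambda$ on every run without failures.

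\medskip\noindent\emph{Cumulative regret.} By \eqref{eq:geo}, the phases that start before any failure cost at most $C\bar\lambda^{-1}\log(2+n\bar\lambda^2)\lesssim n\bar\lambda$. The queries after a failure cost at most $C/\bar\lambda\lesssim n\bar\lambda$ in expectation. On a run without failures, the final stage costs at most $5nw_J\lesssim n\bar\lambda$. Hence $\E\Rn\le CR'$.

\medskip\noindent\emph{Simple regret.} By \eqref{eq:fail}, failures contribute at most $C/(n\bar\lambda)\le Cs^*$. Consider a run without failures, and let $P$ be the Taylor polynomial of $f'$ at $x^*$. On $A_J$ we have $\Delta\lesssim\bar\lambda$. Since also $\bar\lambda^{\nu/p}\le n^{-1/2}$,
\begin{equation}\label{eq:rem}
|f'-P|\lesssim\Delta^{\nu/p}\lesssim n^{-1/2}(\Delta/\bar\lambda)^{1/p}\quad\text{on }A_J.
\end{equation}
Let $\hat f$ be the final fit and $\zeta$ the largest absolute mean noise at its nodes. Put $Z=n^{-1/2}+\zeta$. Each node is queried at least $\lfloor n/(2q)\rfloor$ times, so $\E Z^2\le C/n$ conditionally on the phases. Lemma~\ref{le:lp} gives $\sup_{A_J}|Q|\le CZ$ for the polynomial $Q=\hat f-P$.

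Let $x'\in A_J$ maximize $f'$. By the choice of $z_n$,
\[
\Delta'(z_n)\le(\hat f-f')(z_n)-(\hat f-f')(x').
\]
We claim that
\begin{equation}\label{eq:self}
\Delta'(z_n)\le CZ\Big(\frac{\Delta'(z_n)+s}{\bar\lambda}\Big)^{1/p}.
\end{equation}
If $w_J<4s$, then $s\gtrsim\bar\lambda$, and \eqref{eq:self} follows from $\sup_{A_J}|\hat f-f'|\le CZ$. Otherwise $A_J\supset\X_{w_J/3}$, and
\[
|Q(x)-Q(x^*)|\le CZ(\Delta(x)/\bar\lambda)^{1/p}\qquad\text{for all }x\in A_J.
\]
This is Proposition~\ref{pr:schwarz}(b) for $x\in\X_{w_J/3}$, and it is immediate for the other points of $A_J$. Apply this bound and \eqref{eq:rem} at $z_n$ and at $x'$, and use $\Delta\le2(\Delta'+s)$. This proves \eqref{eq:self}.

Solving \eqref{eq:self} gives
\[
\Delta'(z_n)\lesssim(Z^p/\bar\lambda)^{1/(p-1)}+Z(s/\bar\lambda)^{1/p}.
\]
Since $p/(p-1)\le2$, the expectation of the right side is at most $Cs^*+C(s^*)^{1-1/p}s^{1/p}$. \qed

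\subsection{Proof of parts (b) and (c)}
Put $t=\min\{s,s_n(R)\}$, which we may assume positive, and $\epsilon=c_2t$. By Proposition~\ref{pr:schwarz}(a), choose $y\in\X_\epsilon$ with $|y-x^*|\asymp\epsilon^{1/p}$. Let $e$ be the unit vector from $x^*$ to $y$. Fix $\psi\in\mathcal G^D$ that vanishes at $x^*$ and has Jacobian $I$ there, and set $g=c_1t^{1-1/p}\langle e,\psi\rangle$. For large $n$, both norms of $g$ are at most $b$, and
\begin{equation}\label{eq:tilt}
|g|\le Cc_1t^{1-1/p}\Delta^{1/p},\qquad g(y)\ge cc_1t^{1-1/p}\epsilon^{1/p}.
\end{equation}
Since $p\ge2$, Jensen's inequality and $t\le s_n(R)$ give
\[
\E_f\sum_{i=1}^ng(x_i)^2\le Cc_1^2\,t^{2-2/p}\,n\,(R/n)^{2/p}\le Cc_1^2.
\]
Choose $c_1$ so small that this is at most $\sigma^2/4$ and that $|g|\le(\Delta+t)/2$. Then $f\pm g\in\U(s)$. Next choose $c_2$ so small that $g(y)\ge3\epsilon$. Lemma~\ref{le:two} proves (b).

For the first claim of (c), we may assume $\E\Rn\le\sqrt n$ at $f$. Recommend a uniformly chosen query, and apply (b) with $R=\sqrt n$ and $s=n^{-1/2}$.

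For the second claim, repeat the argument with $t=\bar s$ and $g=c_1g_{y,h}$, where $h=n^{-1/(2\nu)}$. Here $h^{\nu-1}=t^{1-1/p}$ and $\epsilon^{1/p}=o(h)$, so \eqref{eq:bump} implies \eqref{eq:tilt}. Moreover $\sum_ig(x_i)^2\le Cc_1^2nh^{2\nu}=Cc_1^2$, whatever the queries. \qed

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}
\subsection{Upper bound}
For small $b$, the functions in $\U(\infty)$ are close to $f$ in $C^2$. Each has a unique maximizer, bounded away from the boundary, and its gap is comparable to the squared distance from that maximizer, with uniform constants. We use only these facts and the H\"older bound, so we write $f,x^*,H,\Delta$ for the perturbed objects. The range of $S$ implies
\begin{equation}\label{eq:scales}
\Gamma\gtrsim\sqrt n,\qquad \sqrt S\lesssim l^{-3/2}\rho,\qquad \rho_1^{\nu-1}\lesssim\sqrt S.
\end{equation}
In particular $\rho_1$ is polynomially small. Below we discard events of total probability $O(ln^{-3})$, whose contribution to both regrets is negligible.

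\medskip\noindent\emph{Step 1.} Lemma~\ref{le:sandwich} gives $\diam A_j\lesssim w_j^{1/2}\lesssim2^{-j}$, so $N_j\le C$. The step therefore uses $O(l/\rho^4)=o(n)$ queries and costs $O(l/\rho^2)=o(\Gamma)$. The center of $B$ is within $O(\rho)=o(\rho_1)$ of $x^*$.

\medskip\noindent\emph{Step 2.} This step uses $o(n)$ queries and costs $O(n\rho_1^2/l^8)=O(\Gamma/l)$. The mean noise at each node is $O(l^{9/2}n^{-1/2})=O(l\rho_1\sqrt S)$. Let $P$ be the Taylor polynomial of $f$ at $x^*$. On $B$ we have $|\nabla^i(f-P)|\lesssim\rho_1^{\nu-i}$ for $i\le2$. Lemma~\ref{le:lp} and \eqref{eq:scales} give $\sup_B|\hat f-P|\lesssim l\rho_1\sqrt S$. By rescaling and the equivalence of norms on $\Pk$, it follows that on $B$
\begin{equation}\label{eq:der}
|\nabla(\hat f-f)|\lesssim l\sqrt S,\qquad |\nabla^2(\hat f-f)|\lesssim l\sqrt S/\rho_1\lesssim l^{-5/2}.
\end{equation}
The Hessian of $f$ varies by a polynomially small amount on $B$, so both Hessians equal $-H+O(l^{-5/2})$ there. Hence $\hat f$ is strongly concave on $B$, and $|x_0-x^*|\lesssim l\sqrt S=o(\rho)$. In particular $x_0$ is interior to $B$, and $\nabla\hat f(x_0)=0$.

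\medskip\noindent\emph{Step 3.} There are $2Dm=o(n)$ queries, each with gap $(1/2+o(1))\rho^2$. They cost $(1+o(1))\Gamma$ in total. Taylor's theorem for $f-\hat f$ and \eqref{eq:der} give
\[
\gamma=\hat H^{-1/2}\nabla f(x_0)+O(\sqrt S/l)+\zeta,\qquad \E|\zeta|^2\le\frac{D\sigma^2}{2m\rho^2}\le2S,
\]
where $\zeta$ is the contribution of the fresh noise. Also $\nabla f(x_0)=-\hat H(x_0-x^*)+O(l^{-3/2}\sqrt S)$. Therefore
\[
z_n-x^*=\hat H^{-1/2}\zeta+o(\sqrt S).
\]
Outside a discarded event, $|\zeta|\lesssim\sqrt{lS}=o(1)$, and so $\Delta(z_n)\le(1/2+o(1))(|\zeta|+o(\sqrt S))^2$. Thus $\E\Sn\le(1+o(1))S$. Step 4 costs at most $n\E\Sn$ in expectation. This proves (a). The choice $S=\sigma D/(2\sqrt n)$ gives the upper bound in (c).

\subsection{Lower bound}
Fix a large $M$, and put $\kappa=M^{-2}$ and $c_0=\sigma^2D^2/4$. The constants in $O(\cdot)$ below do not depend on $M$.

\medskip\noindent\emph{A linear family.} For small $r$, the map $\psi_0(x)=H^{1/2}(x-x^*)\chi((x-x^*)/r)$ satisfies $\Delta\ge(1-\kappa)|\psi_0|^2/2$ on $\X$. Approximate $\psi_0$ and the constant $1$ in $C^1$ by $\psi\in\mathcal G^D$ and $\varphi\in\mathcal G$, keeping their values and derivatives at $x^*$. Since $\Delta\gtrsim|x-x^*|^2$, we can ensure that
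\begin{equation}\label{eq:psi}
\Delta\ge\tfrac12(1-2\kappa)|\psi|^2,\qquad (\varphi-1)^2\big(1+\sup|\psi|^2\big)\le\kappa^2\Delta.
\end{equation}
In particular $\sup|\psi|=O(1)$. For $\vartheta=(\theta_0,\theta)\in\mathbb R\times\mathbb R^D$, let $f_\vartheta=f+\theta_0\varphi+\langle\theta,\psi\rangle$, with gap $\Delta_\vartheta$. Taylor expansion and \eqref{eq:psi} give
\begin{align*}
f_\vartheta(x^*+H^{-1/2}\theta)&=f(x^*)+\theta_0+\tfrac12|\theta|^2+o(|\vartheta|^2),\\
f_\vartheta(x)&\le f(x^*)+\theta_0+\langle\theta,\psi(x)\rangle-(1-\tfrac\kappa2)\Delta(x)+\tfrac\kappa2\theta_0^2.
\end{align*}
Subtract the second line from the first. Use $(1-\frac\kappa2)\Delta\ge\kappa\Delta+\frac12(1-4\kappa)|\psi|^2$ and $|\psi|^2\le2|\psi-\theta|^2+2|\theta|^2$. For all small $\vartheta$ and all $x$, we obtain
\begin{equation}\label{eq:loss}
\Delta_\vartheta(x)\ge(1-8\kappa)\Big[\tfrac12|\psi(x)-\theta|^2+\kappa\Delta(x)\Big]-6\kappa|\vartheta|^2.
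\end{equation}

Draw $\vartheta\sim N(0,MS\,I_{D+1})$, and let $\E$ now include this draw. As $S\lesssim n^{-1/2}$, outside an event of probability $e^{-c_M\sqrt n}$ we have both \eqref{eq:loss} and $f_\vartheta\in\U(\infty)$. All quantities below are bounded by polynomials in $n$ and $|\vartheta|$, so that event is negligible.

\medskip\noindent\emph{Information is bounded by the spread of the queries.} Put $\psi_t=\psi(x_t)$ and $\bar\psi=n^{-1}\sum_t\psi_t$, and define
\[
W=\sum_t\Big[\tfrac12|\psi_t-\bar\psi|^2+\kappa\Delta(x_t)\Big].
\]
The posterior of $\vartheta$ is Gaussian, also under adaptive sampling. Its marginal precision matrix $\Lambda$ for $\theta$ satisfies
\[
\theta^\top\Lambda\theta=\min_{\theta_0}\Big\{\frac{\theta_0^2+|\theta|^2}{MS}+\frac1{\sigma^2}\sum_t\big(\theta_0\varphi(x_t)+\langle\theta,\psi_t\rangle\big)^2\Big\}.
\]
Substitute $\theta_0=-\langle\theta,\bar\psi\rangle$ and sum over an orthonormal basis. By \eqref{eq:psi} and Young's inequality,
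\[
|\psi_t-\varphi(x_t)\bar\psi|^2\le(1+\kappa)\big(|\psi_t-\bar\psi|^2+\kappa\Delta(x_t)\big).
\]
Hence $\E\tr\Lambda\le2(1+\kappa)a/\sigma^2$, where $a=\E W+C_0/(MS)$ and $C_0$ does not depend on $M$. Every estimator $\hat\theta$ therefore has
\begin{equation}\label{eq:bayes}
\tfrac12\E|\hat\theta-\theta|^2\ge\tfrac12\E\tr\Lambda^{-1}\ge\frac{D^2}{2\,\E\tr\Lambda}\ge\frac{c_0}{(1+\kappa)a}.
\end{equation}

\noindent\emph{Conclusion.} Apply \eqref{eq:bayes} to the estimators $\psi(z_n)$ and $\bar\psi$, and use the identity
\[
\sum_t\Big[\tfrac12|\psi_t-\theta|^2+\kappa\Delta(x_t)\Big]=W+\tfrac n2|\bar\psi-\theta|^2.
\]
Since $\kappa\,\E|\vartheta|^2=O(S/M)$, inequality \eqref{eq:loss} yields, for large $n$,
\begin{align}
\sup\E\Sn&\ge\big(1-O(1/M)\big)\frac{c_0}a-O(S/M),\label{eq:lbS}\\
\sup\E\Rn&\ge\big(1-O(1/M)\big)\Big(a+\frac{nc_0}a\Big)-O(R(S)/M).\label{eq:lbR}
\end{align}
Under the hypothesis of (b), \eqref{eq:lbS} gives $a\ge(1-O(1/M))\,c_0/S$. If $a\le c_0/S$, it follows that $a+nc_0/a\ge(1-O(1/M))R(S)$. If $a>c_0/S$, then $a+nc_0/a\ge R(S)$, because this function of $a$ increases beyond $\sqrt{nc_0}$ and $\sqrt{nc_0}\le c_0/S$. Letting $n\to\infty$ and then $M\to\infty$ proves (b).

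For (c), take $S=\sigma D/(2\sqrt n)$ in \eqref{eq:lbR}, and use $a+nc_0/a\ge2\sqrt{nc_0}=\sigma D\sqrt n$. \qed

\section{Proof of Theorem~\ref{th:none}}\label{app:none}
\emph{Part (a).} Fix $d'>d$ and put $t=n^{-1/(2+d')}\log n$, so that $t>r_n\ge\lambda$. Consider a phase with $w_j\ge t$ and no earlier failure. By Lemma~\ref{le:sandwich} and \eqref{eq:gaps}, $A_{j-1}\subset\X_{Cw_j}$. Since $w_j^{1/\nu}\asymp2^{-j}$, this gives $N_j\lesssim N(Cw_j)\lesssim w_j^{-d'}$.

Over these phases, $q\sum N_jm_j\lesssim t^{-2-d'}\log n=o(n)$, so neither stopping rule interrupts them. Their regret is $O(t^{-1-d'}\log n)=O(nt)$. If none of them fails, all later queries and the recommendation have gap $O(t)$. By \eqref{eq:fail}, failures contribute $O(1/(nt))=O(t)$ to both $\E\Sn$ and $\E\Rn/n$. Now take $d'$ close to $d$.

\medskip\noindent\emph{Part (b).} It suffices to bound $\Sn$.

Suppose first that $d>0$, and fix $0<d''<d'<d$. There are arbitrarily small $\epsilon$ with $N(\epsilon)\ge\epsilon^{-d'}$. Put $h=C_1\epsilon^{1/\nu}$. Then $\X_\epsilon$ contains $N\gtrsim\epsilon^{-d'}$ points $y_i$ at mutual distances at least $2h$. The bumps $g_i=4\epsilon\chi((\cdot-y_i)/h)$ have disjoint supports, and for large $C_1$ both of their norms are at most $b$.

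Take $n=\lfloor\epsilon^{-2-d''}\rfloor$. Then $4\epsilon\le r_n$ for small $\epsilon$, so $f+g_i\in\U(r_n)$. Under $f$, the support of some $g_i$ receives at most $3n/N$ queries in expectation and contains $z_n$ with probability at most $3/N$. For this $i$,
\[
\mathrm{KL}(\mathbb P_f,\mathbb P_{f+g_i})\lesssim n\epsilon^2/N=o(1).
\]
So under $f+g_i$, with probability $1-o(1)$, the point $z_n$ misses the support and has gap at least $3\epsilon$. Hence $\E\Sn\gtrsim n^{-1/(2+d'')}$. Take $d''$ close to $d$.

Now suppose that $d=0$, and fix $p'\in(1,\nu)$. Since $p>p'$, there are arbitrarily small $\epsilon$ for which some $y\in\X_\epsilon$ has $|y-x^*|\ge\epsilon^{1/p'}$. Define $h$ by $h^{\nu-1}=C_1\epsilon^{1-1/p'}$. For small $\epsilon$ we have $\epsilon^{1/p'}\le h\le1$, and for large $C_1$, \eqref{eq:bump} gives $g_{y,h}(y)\ge3\epsilon$.

Take $n=\lfloor c_1h^{-2\nu}\rfloor$ with $c_1$ small. Then $n\sup g_{y,h}^2\le\min\{1,\sigma^2/4\}$, so $f\pm g_{y,h}\in\U(n^{-1/2})$. Lemma~\ref{le:two} gives
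\[
\sup_{\U(r_n)}\E\Sn\ge\epsilon/4\asymp n^{-\frac{p'(\nu-1)}{2\nu(p'-1)}}.
\]
The exponent tends to $-1/2$ as $p'\to\nu$. \qed

\end{document}
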